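\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\FF}{\mathcal F}
\newcommand{\LL}{\mathcal L}
\newcommand{\mf}{\mathbf}
\newcommand{\Sig}{\boldsymbol\Sigma}
\newcommand{\Lam}{{\boldsymbol\Lambda}}

\begin{document}

\title{A Short Proof of the Uniform Convergence Rate of the Sieve Estimator
for Locally Stationary Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short and self-contained proof of the main estimation
theorem of Wu and Zhou for locally stationary factor models. The theorem
bounds the error of a sieve estimator of the time-varying loading space,
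uniformly in time. Our proof consists of one scalar moment bound and one
dimension count, applied to the auto-covariance matrices before they are
squared. White and serially correlated noise, strong and weak factors, and a
changing number of factors are all covered by the same argument. It also
yields the stated dependence on the smallest singular value of the loading
matrix, which the original proof derives from an eigenvalue bound that can
fail.
\end{abstract}

\section{Introduction}
When many time series are followed over a long period, a few common factors
often explain their co-movement, but the way in which each series responds to
the factors may drift. Wu and Zhou \cite{WZ} describe such data by the model
\begin{equation}\label{model}
\mf x_{i,n}=\mf A(i/n)\mf z_{i,n}+\mf e_{i,n},\qquad 1\le i\le n,
\end{equation}
in which only $\mf x_{i,n}\in\mathbb R^p$ is observed. The loading matrix
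$\mf A(t)$ has size $p\times d(t)$, the factors $\mf z_{i,n}$ and the noise
$\mf e_{i,n}$ are centered and locally stationary, and $p$ may grow with $n$.
The goal is to recover the column space of $\mf A(t)$ at all times $t$.

Two families of estimators are in common use. One takes principal components
of the contemporaneous covariance; see \cite{Bai} for constant loadings and
\cite{MHS,SW} for time-varying ones. The other takes the leading eigenvectors
of a sum of squared auto-covariance matrices; see \cite{LYB,LY}, and
\cite{QWYZ} for a recent comparison of the two families under stationarity.
Wu and Zhou carried the second method over to \eqref{model}, using a sieve
estimate $\hat\Lam(t)$ of that sum. Their main estimation result
\cite[Theorem 6.2]{WZ} gives a uniform rate for the estimated loading space
and a rate for the estimated common component. It is deduced from a uniform
rate for $\hat\Lam(t)$ \cite[Theorem 6.1]{WZ}.

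The only earlier proof that we know of is the original one. It splits the
sample auto-covariances into four factor and noise blocks, and bounds the
sieve error through a chain of lemmas. It then squares the matrices, expands
the cross terms created by the noise, bounds an eigenvalue gap by a QR
decomposition and Weyl's inequalities, and applies the Davis--Kahan theorem in
the form of \cite{YWS}. We prove both theorems in the general form given in
\cite[Section 12]{WZ}. The new proof differs in three respects.
\begin{description}
\item[(a)] It needs fewer steps and fewer tools. All the probability is in one
bound for a scalar weighted sum of products of the \emph{observed} series.
The loading space is controlled by a dimension count applied to the unsquared
auto-covariances, where serial correlation of the noise is just an additive
error. No perturbation theorem is invoked, and the rate for $\hat\Lam(t)$ is
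no longer needed as an intermediate step.
\item[(b)] It closes a gap. The theorem allows $\mf A(t)$ to be nearly rank
deficient, as measured by a sequence $\eta_n$, and asserts a rate proportional
to $\eta_n^{-1}$. The original argument supports only $\eta_n^{-2}$
(Remark \ref{gap}). Ours gives $\eta_n^{-1}$.
\item[(c)] It gives slightly more. The stochastic part of the rate is smaller
by the sup norm of the basis functions, and the error in the common component
is bounded in mean rather than in probability.
\end{description}

The individual devices are known. Placing the lagged auto-covariances side by
side and working with left singular vectors is the approach of Chen, Yang and
Zhang \cite{CYZ} to tensor factor models with constant loadings; see also
\cite{HCYZ}. Our deterministic step is the operator norm case of the
projection bound of Luo, Han and Zhang \cite[Theorems 2 and 5]{LHZ}, which has
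a precursor in \cite{ZX} and is a relative of Wedin's theorem \cite{Wedin}.
The alignment of bases in \eqref{align} is standard and appears in \cite{YWS}.
The variance bound uses the martingale and coupling method of W.~B.~Wu
\cite{Wu}. We prove each in the form required. What is new is the reduction of
the theorem to these steps. The test for static loadings in \cite{WZ} is a
separate result and is not treated here.

Sections \ref{notation}--\ref{assumptions} set out the notation, the estimator
and the assumptions. The results are stated in Section \ref{results} and
proved in Section \ref{proofs}, using one auxiliary lemma that is proved in
Section \ref{auxiliary}.

\section{Notation}\label{notation}
The Euclidean norm of a vector is $|\mf v|$, and
$\|\mf v\|_{\LL^q}=(\E|\mf v|^q)^{1/q}$. For matrices, $\|\cdot\|_2$ and
$\|\cdot\|_F$ are the operator and Frobenius norms, and $\sigma_j(\cdot)$ and
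$\lambda_j(\cdot)$ are the $j$th largest singular value and eigenvalue. The
letter $C$ stands for constants that may change from line to line but do not
depend on $n$, $p$, $t$ or any index. All bounds are asserted for sufficiently
large $n$. Eigenvectors may be chosen arbitrarily when they are not unique.
If such a choice makes a supremum non-measurable, its expectation is read as
an outer expectation.

\section{Model Estimation}\label{estimation}
We recall the setting of \cite{WZ}. Let $(\epsilon_i)_{i\in\mathbb Z}$ be
i.i.d.\ random elements and $\FF_i=(\dots,\epsilon_{i-1},\epsilon_i)$. The
three series in \eqref{model} are $\mf x_{i,n}=\mf G(i/n,\FF_i)$,
$\mf z_{i,n}=\mf Q(i/n,\FF_i)$ and $\mf e_{i,n}=\mf H(i/n,\FF_i)$, for
measurable filters satisfying
\[
\mf G(t,\FF_i)=\mf A(t)\mf Q(t,\FF_i)+\mf H(t,\FF_i),\qquad t\in[0,1].
\]
Here $1\le d(t)\le d$ for a fixed integer $d$. Put
$\Sig_{ze}(t,k)=\E[\mf Q(t,\FF_k)\mf H^\top(t,\FF_0)]$, and define
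$\Sig_{ez}$, $\Sig_x$, $\Sig_z$ and $\Sig_e$ in the same way from the pairs
$(\mf H,\mf Q)$, $(\mf G,\mf G)$, $(\mf Q,\mf Q)$ and $(\mf H,\mf H)$. For a
fixed number of lags $k_0$, let
\begin{gather*}
\mf K_k(t)=\Sig_z(t,k)\mf A^\top(t)+\Sig_{ze}(t,k),\\
\Lam(t)=\sum_{k=1}^{k_0}\Sig_x(t,k)\Sig_x^\top(t,k),\qquad
\Lam_1(t)=\sum_{k=1}^{k_0}\mf A(t)\mf K_k(t)\mf K_k^\top(t)\mf A^\top(t).
\end{gather*}
Given Lipschitz functions $B_1,\dots,B_{J_n}$ that are orthonormal in
$L^2[0,1]$, the sieve estimators of $\Sig_x(t,k)$ and $\Lam(t)$ are
\[
\hat{\mf M}(t,k)=\sum_{j=1}^{J_n}\Big(\frac1n\sum_{i=1}^{n-k}
\mf x_{i+k,n}\mf x_{i,n}^\top B_j(i/n)\Big)B_j(t),\qquad
\hat\Lam(t)=\sum_{k=1}^{k_0}\hat{\mf M}(t,k)\hat{\mf M}^\top(t,k).
\]
Take an orthonormal eigenbasis of $\hat\Lam(t)$, ordered by decreasing
eigenvalue. Its first $d(t)$ vectors form the matrix $\tilde{\mf V}(t)$, whose
span estimates that of $\mf A(t)$. The remaining vectors form
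$\hat{\mf B}(t)$. Define $\mf V(t)$ and $\mf B(t)$ in the same way from
$\Lam_1(t)$.

\section{Technical Assumptions}\label{assumptions}
Let $(\epsilon_i')$ be an independent copy of $(\epsilon_i)$. For a function
$X$ of the $\epsilon_i$, write $X^{(h)}$ for the result of replacing
$\epsilon_h$ by $\epsilon_h'$. The dependence measure of the factors is
\[
\rho^z(m)=\sup_{t,u}\|Q_u(t,\FF_m)-Q_u(t,\FF_m)^{(0)}\|_{\LL^4},
\qquad m\in\mathbb Z,
\]
where $u$ runs over the coordinates. It vanishes for $m<0$. Define $\rho^e$
and $\rho^x$ likewise from $\mf H$ and $\mf G$.

Fix constants $c,M>0$ and $\delta\in[0,1]$, numbers $0<\eta_n\le M$, and sets
$\mathcal T_n\subset[0,1]$. Unless another range is given, the following
conditions hold uniformly over $t,s\in[0,1]$, $1\le k\le k_0$ and all
coordinates.
\begin{description}
\item[(A1)] The entries of $\mf A(t)$ are at most $M$ in absolute value.
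\item[(A2)] $\|\mf A(t)\|_F\le Mp^{(1-\delta)/2}$. For $t\in\mathcal T_n$,
$\sigma_{d(t)}(\mf A(t))\ge a_n:=c\,\eta_n^{1/2}p^{(1-\delta)/2}$.
\item[(M1)] $\sum_{m\ge0}(\rho^z(m)+\rho^e(m))\le M$.
\item[(M2)] $\|Q_u(t,\FF_0)\|_{\LL^4}\le M$ and $\|H_u(t,\FF_0)\|_{\LL^4}\le M$.
\item[(M3)] $\|G_u(t,\FF_0)-G_u(s,\FF_0)\|_{\LL^2}\le M|t-s|$.
\item[(S0)] For some sequence $g_n$, every entry $f$ of $\Sig_x(\cdot,k)$
satisfies
\[
\Big|f(t)-\sum_{j=1}^{J_n}B_j(t)\int_0^1f(s)B_j(s)\,ds\Big|\le Mg_n.
\]
\item[(S1)] $\Sig_e(t,k)=\mf 0$; \quad or \quad
{\bf(S1$'$)} $\|\Sig_e(t,k)\|_2\le M$.
\item[(S2)] $\sigma_{d(t)}(\Sig_z(t,1))\ge c$ for $t\in\mathcal T_n$.
\item[(S3)] $\Sig_{ez}(t,k)\mf A^\top(t)=\mf 0$.
\item[(S4)] $\|\Sig_{ze}(t,k)\|_F=o(a_n)$.
\end{description}
Each condition is implied by the one with the same label in \cite{WZ}, read
uniformly in $t$ as it is in their proof. Our (A2) is also implied by their
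(A2$'$), and $g_n$ is their $g_{J_n,K,\tilde M}$. Section 6 of \cite{WZ} is
the case $\delta=0$, $d(t)\equiv d$, $\mathcal T_n=[0,1]$. In the general
case, $\delta>0$ allows weak factors, and $\mathcal T_n$ leaves out
neighbourhoods of the times at which $d(t)$ changes.

\section{Asymptotic Results for Model Estimation}\label{results}
Let $b_n=\max_{j\le J_n}\sup_t|B_j(t)|$, and let $L_n$ be the largest
Lipschitz constant of $B_1,\dots,B_{J_n}$. Set $\chi=0$ under (S1) and
$\chi=1$ under (S1$'$), and define
\[
\mu_n=J_nb_n\Big(\frac1{\sqrt n}+\frac{L_n}n\Big)+g_n,\qquad
\theta_n=p^\delta\mu_n+\chi p^{\delta-1}.
\]
The rates in \cite{WZ} are written in terms of
\[
\nu_n=\frac{J_nb_n^2}{\sqrt n}+\frac{J_nb_n(L_n+b_n)}n+g_n .
\]
Orthonormality forces $b_n\ge1$, so $\mu_n\le\nu_n$.

\begin{theorem}\label{thm1}
Under the conditions of Section \ref{assumptions},
\[
\Big\|\sup_{t\in[0,1]}\|\hat\Lam(t)-\Lam_1(t)\|_2\Big\|_{\LL^1}
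\le Cp^{2-2\delta}(\theta_n+\theta_n^2).
\]
\end{theorem}
Wu and Zhou work under $p^\delta\nu_n=o(1)$ \cite[Section 12]{WZ}. In that
case $\theta_n=O(1)$ and the bound is
$O(p^{2-\delta}\nu_n+\chi p^{1-\delta})$, which is their Theorem 6.1. The main
theorem needs no such restriction.

\begin{theorem}\label{thm2}
Under the conditions of Section \ref{assumptions}, $\mf V(t)$ and $\mf A(t)$
have the same column space for $t\in\mathcal T_n$, and the following hold.
\begin{description}
\item[(i)] There are orthogonal matrices $\hat{\mf O}_1(t)$ and
$\hat{\mf O}_2(t)$, of orders $d(t)$ and $p-d(t)$, such that
\begin{align*}
\Big\|\sup_{t\in\mathcal T_n}
\|\tilde{\mf V}(t)\hat{\mf O}_1(t)-\mf V(t)\|_F\Big\|_{\LL^2}
&\le C\eta_n^{-1}\theta_n,\\
\Big\|\sup_{t\in\mathcal T_n}
\|\hat{\mf B}(t)\hat{\mf O}_2(t)-\mf B(t)\|_F\Big\|_{\LL^2}
&\le C\eta_n^{-1}\theta_n.
\end{align*}
The same is true if $\mf B(t)$ is defined from $\Lam(t)$ instead of
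$\Lam_1(t)$.
\item[(ii)] If also $\sup_t\|\Sig_e(t,0)\|_2\le M$, then for every $i$ with
$i/n\in\mathcal T_n$,
\[
p^{-1/2}\big\|\tilde{\mf V}(i/n)\tilde{\mf V}^\top(i/n)\mf x_{i,n}
-\mf A(i/n)\mf z_{i,n}\big\|_{\LL^1}\le C(\eta_n^{-1}\theta_n+p^{-1/2}).
\]
\end{description}
\end{theorem}
Since $\theta_n\le p^\delta\nu_n+\chi p^{\delta-1}$, this contains Theorem 6.2
of \cite{WZ} and its extension in their Section 12. Both choices of $\mf B(t)$
are included because \cite{WZ} defines it from $\Lam(t)$ but treats it as the
orthogonal complement of $\mf V(t)$. Under (S1$'$) the two may differ.

\begin{remark}\label{gap}\normalfont
The proof in \cite[Section 12]{WZ} rests on the claim that
$\lambda_{d(t)}(\Lam_1(t))$ is at least of order $\eta_np^{2-2\delta}$. The
calculation there multiplies two factors of order $\eta_np^{1-\delta}$, so it
gives only $\eta_n^2p^{2-2\delta}$. This smaller order is attained. Let $p$ be
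even, $\delta=0$, $k_0=1$, $B_1\equiv1$ and $\eta_n\to0$. With
$\mf u=(1,1,\dots,1)^\top$ and $\mf v=(1,-1,\dots,1,-1)^\top$, take
\[
\mf A(t)\equiv 2^{-1/2}\big(\mf u+\eta_n^{1/2}\mf v,\ \
\mf u-\eta_n^{1/2}\mf v\big).
\]
Let the factors be two independent Gaussian AR(1) series with variance $1$ and
coefficient $1/2$. Let the noise be i.i.d.\ $N(\mf 0,\mf I_p)$ and independent
of them. All the hypotheses of \cite[Theorem 6.2]{WZ} hold, but
$\Lam_1=\frac14(\mf u\mf u^\top+\eta_n\mf v\mf v^\top)^2$ has
$\lambda_2(\Lam_1)=\eta_n^2p^2/4$. Dividing the bound of Theorem \ref{thm1} by
this gap produces $\eta_n^{-2}$. The issue does not arise when $\eta_n$ is
bounded away from zero.
\end{remark}

As in \cite{WZ}, Theorem \ref{thm2} uses the true number of factors. Our proof
also shows when this number is found by the local ratio estimator of
\cite[Section 8]{WZ},
\[
\hat d_n(t)=\mathop{\rm argmin}_{1\le i<p}
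\frac{\lambda_{i+1}(\hat\Lam(t))+q_n}{\lambda_i(\hat\Lam(t))+q_n}.
\]
The following by-product is not used in the proofs of the theorems.

\begin{proposition}\label{prop}
Assume the conditions of Section \ref{assumptions} and $d(t)<p$. There is a
constant $c_0>0$ such that, if $0<q_n\le c_0\eta_n^4p^{2-2\delta}$, then with
probability at least $1-Cp^{2-2\delta}\theta_n^2/q_n$ we have
$\hat d_n(t)=d(t)$ for all $t\in\mathcal T_n$.
\end{proposition}

\section{Proof of Theorems \ref{thm1}, \ref{thm2}}\label{proofs}
Place the $k_0$ lags side by side to form the $p\times k_0p$ matrices
\[
\hat{\mf S}(t)=\big(\hat{\mf M}(t,k)\big)_{k\le k_0},\qquad
\mf S(t)=\big(\Sig_x(t,k)\big)_{k\le k_0},\qquad
\mf S_1(t)=\big(\mf A(t)\mf K_k(t)\big)_{k\le k_0}.
\]
Then $\hat\Lam=\hat{\mf S}\hat{\mf S}^\top$, $\Lam=\mf S\mf S^\top$ and
$\Lam_1=\mf S_1\mf S_1^\top$. At every $t$, both $\hat{\mf S}$ and $\mf S$ lie
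within
\[
\Delta_n:=\sup_t\|\hat{\mf S}(t)-\mf S(t)\|_2+\sup_t\|\mf S(t)-\mf S_1(t)\|_2
\]
of $\mf S_1$ in operator norm. By Lemma \ref{sieve} below, the first supremum
has $\LL^2$ norm at most $Cp\mu_n$. By (S3),
$\Sig_x(t,k)=\mf A(t)\mf K_k(t)+\Sig_e(t,k)$, so the second is at most
$C\chi$. Hence
\begin{equation}\label{Delta}
\|\Delta_n\|_{\LL^2}\le C(p\mu_n+\chi)=Cp^{1-\delta}\theta_n .
\end{equation}

\begin{proof}[\bf Proof of Theorem \ref{thm1}]
By (A2), (M2) and (S4), $\|\mf S_1(t)\|_2\le Cp^{1-\delta}$. Expanding
$\hat{\mf S}\hat{\mf S}^\top$ around $\mf S_1$ gives
$\|\hat\Lam(t)-\Lam_1(t)\|_2\le Cp^{1-\delta}\Delta_n+\Delta_n^2$ for all $t$.
Now apply \eqref{Delta}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm2}]
Fix $t\in\mathcal T_n$, drop it from the notation, and put $r=d(t)$. Let
$\mf P$ be the orthogonal projection onto the column space of $\mf A$, and let
$\hat{\mf P}=\tilde{\mf V}\tilde{\mf V}^\top$. We first bound
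$\hat{\mf P}-\mf P$.

By (A2), (S2) and (S4), for all $\mf w\in\mathbb R^r$,
\[
|\mf K_1^\top\mf w|\ge|\mf A\Sig_z^\top(t,1)\mf w|-|\Sig_{ze}^\top(t,1)\mf w|
\ge\tfrac12ca_n|\mf w|.
\]
Also $|\mf A^\top\mf y|\ge a_n|\mf P\mf y|$ by (A2). Therefore, for all
$\mf y\in\mathbb R^p$,
\begin{equation}\label{signal}
|\mf S_1^\top\mf y|\ge|\mf K_1^\top\mf A^\top\mf y|\ge\gamma_n|\mf P\mf y|,
\qquad \gamma_n:=\tfrac12ca_n^2=\tfrac12c^3\eta_np^{1-\delta}.
\end{equation}
Conversely, $\mf P\mf y=\mf 0$ implies $\mf S_1^\top\mf y=\mf 0$. So $\Lam_1$
and $\mf P$ have the same kernel, and $\mf V\mf V^\top=\mf P$.

Suppose $r<p$. Since $\mf P$ has rank $r$, the span of the first $r+1$
eigenvectors of $\hat\Lam$ contains a unit vector $\mf y_0$ with
$\mf P\mf y_0=\mf 0$. Every unit vector $\mf y$ in the span of $\hat{\mf B}$
then satisfies
\begin{equation}\label{count}
|\hat{\mf S}^\top\mf y|^2\le\lambda_{r+1}(\hat\Lam)
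\le|\hat{\mf S}^\top\mf y_0|^2
=|(\hat{\mf S}-\mf S_1)^\top\mf y_0|^2\le\Delta_n^2 .
\end{equation}
Thus $|\mf S_1^\top\mf y|\le2\Delta_n$, and \eqref{signal} gives
$\|\mf P(\mf I_p-\hat{\mf P})\|_2\le2\Delta_n/\gamma_n$. This bound is trivial
if $r=p$. The matrix $\mf P(\mf I_p-\hat{\mf P})$ has rank at most $d$, so
\begin{equation}\label{proj}
\|\hat{\mf P}-\mf P\|_F^2=2r-2\,{\rm tr}(\mf P\hat{\mf P})
=2\|\mf P(\mf I_p-\hat{\mf P})\|_F^2\le8d\,(\Delta_n/\gamma_n)^2 .
\end{equation}
The right side does not depend on $t$, and
$\|\Delta_n/\gamma_n\|_{\LL^2}\le C\eta_n^{-1}\theta_n$ by \eqref{Delta}.

(i) Let $\hat{\mf U}$ and $\mf U$ be matrices of equal size with orthonormal
columns. Take a singular value decomposition
$\hat{\mf U}^\top\mf U=\mf W_1{\rm diag}(s_j)\mf W_2^\top$ and put
$\mf O=\mf W_1\mf W_2^\top$. Since $0\le s_j\le1$,
\begin{equation}\label{align}
\|\hat{\mf U}\mf O-\mf U\|_F^2=2\sum_j(1-s_j)\le2\sum_j(1-s_j^2)
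=\|\hat{\mf U}\hat{\mf U}^\top-\mf U\mf U^\top\|_F^2 .
\end{equation}
For both pairs $(\tilde{\mf V},\mf V)$ and $(\hat{\mf B},\mf B)$ the right side
equals $\|\hat{\mf P}-\mf P\|_F^2$, so \eqref{proj} gives the two bounds. If
$\mf B$ is defined from $\Lam$, the same dimension count with $\mf S$ in place
of $\hat{\mf S}$ gives \eqref{proj} with $\mf I_p-\mf B\mf B^\top$ in place of
$\hat{\mf P}$. The triangle inequality and \eqref{align} then give the second
bound with twice the constant.

(ii) Take $t=i/n$. Since $\mf P\mf A=\mf A$,
\[
\hat{\mf P}\mf x_{i,n}-\mf A\mf z_{i,n}
=(\hat{\mf P}-\mf P)\mf x_{i,n}+\mf P\mf e_{i,n}.
\]
By (A1) and (M2), $\|\mf x_{i,n}\|_{\LL^2}\le Cp^{1/2}$. So the first term has
$\LL^1$ norm at most $Cp^{1/2}\eta_n^{-1}\theta_n$, by \eqref{proj} and the
Cauchy--Schwarz inequality. For the second term,
$\E|\mf P\mf e_{i,n}|^2={\rm tr}(\mf P\Sig_e(t,0))\le dM$.
\end{proof}

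\begin{proof}[\bf Proof of Proposition \ref{prop}]
By \eqref{Delta} and Markov's inequality, the event $\{\Delta_n^2\le q_n\}$ has
the required probability. On it $\Delta_n\le\gamma_n/2$ if $c_0$ is small. Fix
$t\in\mathcal T_n$, and write $r=d(t)$ and
$\hat\lambda_i=\lambda_i(\hat\Lam(t))$. Applying \eqref{signal} on the range of
$\mf P$ gives $\hat\lambda_r\ge\gamma_n^2/4$. By \eqref{count},
$\hat\lambda_{r+1}\le q_n$. Also
$\hat\lambda_1\le(\|\mf S_1\|_2+\Delta_n)^2\le Cp^{2-2\delta}$. Hence the ratio
defining $\hat d_n(t)$ is at least $\hat\lambda_r/\hat\lambda_1\ge\eta_n^2/C$
for $i<r$, and at least $1/2$ for $i>r$. For $i=r$ it is at most
$8q_n/\gamma_n^2\le Cc_0\eta_n^2$, which is smaller than both when $c_0$ is
small.
\end{proof}

\section{Auxiliary Lemma}\label{auxiliary}
\begin{lemma}\label{sieve}
Under (A1), (M1)--(M3) and (S0), for $1\le k\le k_0$,
\[
\Big\|\sup_{t\in[0,1]}\|\hat{\mf M}(t,k)-\Sig_x(t,k)\|_F\Big\|_{\LL^2}
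\le Cp\mu_n .
\]
\end{lemma}

\begin{proof}
Since $\mf G=\mf A\mf Q+\mf H$, conditions (A1), (M1) and (M2) give
\begin{equation}\label{xmom}
\|G_u(t,\FF_0)\|_{\LL^4}\le C,\qquad
\sum_m\rho^x(m)\le\sum_m\big(dM\rho^z(m)+\rho^e(m)\big)\le C.
\end{equation}
Fix an entry $(u,v)$, and let $f$ and $\hat f$ be that entry of
$\Sig_x(\cdot,k)$ and $\hat{\mf M}(\cdot,k)$. There are $p^2$ entries, so it is
enough to show that $\|\sup_t|\hat f(t)-f(t)|\|_{\LL^2}\le C\mu_n$. Let $Y_i$
be the $(u,v)$ entry of $\mf x_{i+k,n}\mf x_{i,n}^\top$ for $1\le i\le n-k$,
and let $Y_i=0$ for $n-k<i\le n$. By (S0),
\[
\sup_t|\hat f(t)-f(t)|\le b_n\sum_{j=1}^{J_n}|D_j|+Mg_n,\qquad
D_j:=\frac1n\sum_{i=1}^nY_iB_j(i/n)-\int_0^1f(s)B_j(s)\,ds .
\]
It remains to prove that $\|D_j\|_{\LL^2}\le C(n^{-1/2}+L_n/n)$.

Put $I_i=(\frac{i-1}n,\frac in]$ and $w_i=\int_{I_i}B_j(s)\,ds$, and let
$\bar f$ be the step function equal to $\E Y_i$ on $I_i$. Then
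\[
D_j=\sum_{i=1}^nY_i\Big(\frac{B_j(i/n)}n-w_i\Big)
+\int_0^1(\bar f(s)-f(s))B_j(s)\,ds+W,\qquad
W:=\sum_{i=1}^nw_i(Y_i-\E Y_i).
\]
The first term has $\LL^2$ norm at most $CL_n/n$, because
$\|Y_i\|_{\LL^2}\le C$ and $|B_j(i/n)/n-w_i|\le L_n/n^2$.

For the second term, let $s\in I_i$ with $i\le n-k$. By (M3) and \eqref{xmom},
\[
|\bar f(s)-f(s)|=\big|\E\big[G_u(\tfrac{i+k}n,\FF_{i+k})G_v(\tfrac in,\FF_i)
-G_u(s,\FF_{i+k})G_v(s,\FF_i)\big]\big|\le C/n .
\]
On the remaining interval, of length $k/n$, we have $|\bar f-f|\le C$. Since
$\int B_j^2=1$, the Cauchy--Schwarz inequality bounds the second term in
absolute value by $Cn^{-1/2}$.

Finally, $W$ is centered and the $\epsilon_i$ are independent, so $W$ is the
orthogonal sum over $h\in\mathbb Z$ of the martingale differences
$\E(W|\FF_h)-\E(W|\FF_{h-1})=\E(W-W^{(h)}|\FF_h)$. By H\"older's inequality and
\eqref{xmom},
\[
\|Y_i-Y_i^{(h)}\|_{\LL^2}\le\beta_{i-h},\qquad
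\beta_m:=C\big(\rho^x(m+k)+\rho^x(m)\big),\qquad\sum_m\beta_m\le C.
\]
By Cauchy--Schwarz, $w_i^2\le n^{-1}\int_{I_i}B_j^2$, and therefore
\[
\E W^2\le\sum_h\|W-W^{(h)}\|_{\LL^2}^2
\le\sum_h\Big(\sum_i|w_i|\beta_{i-h}\Big)^2
\le\Big(\sum_m\beta_m\Big)\sum_h\sum_iw_i^2\beta_{i-h}\le\frac Cn .
\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\bibitem{Bai} J. Bai (2003). Inferential theory for factor models of large
dimensions. \emph{Econometrica} 71, 135--171.
\bibitem{CYZ} R. Chen, D. Yang and C.-H. Zhang (2022). Factor models for
high-dimensional tensor time series. \emph{J. Amer. Statist. Assoc.} 117,
94--116.
\bibitem{HCYZ} Y. Han, R. Chen, D. Yang and C.-H. Zhang (2024). Tensor factor
model estimation by iterative projection. \emph{Ann. Statist.} 52, 2641--2667.
\bibitem{LY} C. Lam and Q. Yao (2012). Factor modeling for high-dimensional
time series: inference for the number of factors. \emph{Ann. Statist.} 40,
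694--726.
\bibitem{LYB} C. Lam, Q. Yao and N. Bathia (2011). Estimation of latent
factors for high-dimensional time series. \emph{Biometrika} 98, 901--918.
\bibitem{LHZ} Y. Luo, R. Han and A. R. Zhang (2021). A Schatten-$q$ low-rank
matrix perturbation analysis via perturbation projection error bound.
\emph{Linear Algebra Appl.}; arXiv:2008.01312.
\bibitem{MHS} G. Motta, C. M. Hafner and R. von Sachs (2011). Locally
stationary factor models: identification and nonparametric estimation.
\emph{Econometric Theory} 27, 1279--1319.
\bibitem{QWYZ} X. Qiao, Z. Wang, Q. Yao and B. Zhang (2025). Weight-calibrated
estimation for factor models of high-dimensional time series.
arXiv:2505.01357.
\bibitem{SW} L. Su and X. Wang (2017). On time-varying factor models:
estimation and testing. \emph{J. Econometrics} 198, 84--101.
\bibitem{Wedin} P.-\AA. Wedin (1972). Perturbation bounds in connection with
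singular value decomposition. \emph{BIT} 12, 99--111.
\bibitem{WZ} W. Wu and Z. Zhou. Adaptive estimation for locally stationary
factor models and a test for static factor loadings. arXiv:2012.14708, first
posted December 2020. Section and theorem numbers refer to the revised version
with this title.
\bibitem{Wu} W. B. Wu (2005). Nonlinear system theory: another look at
dependence. \emph{Proc. Natl. Acad. Sci. USA} 102, 14150--14154.
\bibitem{YWS} Y. Yu, T. Wang and R. J. Samworth (2015). A useful variant of
the Davis--Kahan theorem for statisticians. \emph{Biometrika} 102, 315--323.
\bibitem{ZX} A. Zhang and D. Xia (2018). Tensor SVD: statistical and
computational limits. \emph{IEEE Trans. Inform. Theory} 64, 7311--7338.
\end{thebibliography}

\end{document}
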